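# A SHORT PROOF OF THE LIESEN–TICHÝ UNIQUENESS THEOREMS FOR BEST APPROXIMATIONS IN THE MATRIX 2-NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liesen and Tichý proved that generalizations of the ideal Arnoldi and ideal GMRES problems have exactly one minimizer, provided that the minimum is positive and, in the GMRES case, that the matrix is nonsingular. We obtain both theorems from one short argument, which consists of the parallelogram law, one polynomial division, and the Cauchy–Schwarz inequality. It needs no singular values, no singular vectors, and no characterization of best approximations. The argument also yields a sufficient condition for uniqueness that applies to singular matrices, and it extends both theorems, under the corresponding assumptions, to bounded operators on a Hilbert space.

**Key words.** matrix approximation problems, polynomials in matrices, matrix 2-norm, uniqueness, ideal GMRES, ideal Arnoldi

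**AMS subject classifications.** 41A52, 15A60, 65F35

## 1. Introduction

Let $\mathcal P_m$ be the space of complex polynomials of degree at most $m$. A classical fact of approximation theory is that a continuous function on a compact set of at least $m+1$ points in the complex plane has exactly one best uniform approximation from $\mathcal P_m$. For a matrix $A\in\mathbb C^{n\times n}$ and a polynomial $f$, the analogous problem reads

$$\min_{p\in\mathcal P_m}\|f(A)-p(A)\|. \tag{1.1}$$

Throughout, $\|\cdot\|$ stands for the Euclidean vector norm and for the matrix 2-norm that it induces. The latter is not strictly convex, so uniqueness in (1.1) has to come from the structure of the problem.

The first results in this direction are due to Greenbaum and Trefethen [5]. Their analysis of Krylov subspace methods led them to the *ideal Arnoldi* and *ideal GMRES* problems,

$$\min_{p\in\mathcal P_m}\|A^{m+1}-p(A)\| \qquad\text{and}\qquad \min_{p\in\mathcal P_m}\|I-Ap(A)\|. \tag{1.2}$$

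Each has a unique minimizer if its value is positive and, for the second, $A$ is nonsingular; see [5, Section 5], and see [6, Section 1] for a note on a correction to that proof. The first problem defines the Chebyshev polynomials of $A$, which are studied in [2, 7]. Liesen and Tichý [6, Theorems 2.2 and 2.3] extended these uniqueness results to polynomials with any number of prescribed highest or lowest coefficients, which covers (1.1). The recent paper [3] on best approximation in the 2-norm refers to [5, 6] for uniqueness, and we know of no proof of the general theorems that is simpler than the one in [6].

In this paper we prove both theorems of Liesen and Tichý, under their original assumptions, by a single short argument. We keep the plan of [5, 6], which is to average two minimizers and then move toward an admissible polynomial built from their difference. The use of division with remainder to find that polynomial is taken from [6]. Our contribution is twofold: an explicit inequality replaces the entire analysis of singular vectors, and a right factor in the problem makes a second proof for the GMRES case unnecessary.

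Applying the parallelogram law to the half-sum and half-difference of two extremal elements is a known device in function theory. It appears in the uniqueness proof of Christiansen, Simon, Yuditskii, and Zinchenko [1, Section 2], who adapt Fisher's treatment of the Ahlfors function [4].

Section 2 contains the complete proof. Section 3 gives two extensions, and Section 4 compares the argument with the earlier one.

## 2. Uniqueness results

Fix $A\in\mathbb C^{n\times n}$ and integers $\ell,m\ge 0$. The two problems of [6] are

$$\min_{h\in\mathcal P_m}\|A^{m+1}g(A)+h(A)\|,\qquad\text{for a given nonzero } g\in\mathcal P_\ell, \tag{2.1}$$

$$\min_{g\in\mathcal P_\ell}\|A^{m+1}g(A)+h(A)\|,\qquad\text{for a given nonzero } h\in\mathcal P_m. \tag{2.2}$$

We treat them through the problem

$$\min_{p\in\mathcal P_k}\|R(p)\|,\qquad\text{where}\quad R(p)\equiv\big(f(A)-p(A)\big)W, \tag{2.3}$$

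for a given polynomial $f$ and a given matrix $W$. All three minima are attained, since each is the distance from a matrix to a finite dimensional subspace.

**THEOREM 2.1.** *Let $A,W\in\mathbb C^{n\times n}$, let $f$ be a polynomial, and let $k\ge0$ be an integer. If the value $C$ of (2.3) is positive, then exactly one polynomial in $\mathcal P_k$ attains it.*

*Proof.* Suppose that there are two distinct minimizers. Write them as $p+u$ and $p-u$, with $p,u\in\mathcal P_k$ and $u\neq0$, and put $D\equiv u(A)W$. Since $R(p\pm u)=R(p)\mp D$, the parallelogram law gives, for every unit vector $x$,

$$\|R(p)x\|^2+\|Dx\|^2=\tfrac12\big(\|R(p+u)x\|^2+\|R(p-u)x\|^2\big)\le C^2. \tag{2.4}$$

Divide $f$ by $u$ to get $f=su+r$ with $r\in\mathcal P_k$. Then $R(r)=s(A)D$. Put $\sigma\equiv\|s(A)\|$, and for $0\le t\le1$ let $p_t\equiv(1-t)p+tr\in\mathcal P_k$, so that $R(p_t)=(1-t)R(p)+tR(r)$. By the triangle inequality, the Cauchy–Schwarz inequality in $\mathbb R^2$, and (2.4), every unit vector $x$ satisfies

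$$\|R(p_t)x\|\le(1-t)\|R(p)x\|+t\sigma\|Dx\|\le C\sqrt{(1-t)^2+t^2\sigma^2}. \tag{2.5}$$

For $t=1/(1+\sigma^2)$ this yields $\|R(p_t)\|\le C\sigma/\sqrt{1+\sigma^2}<C$, which contradicts the minimality of $C$. ∎

The two theorems of [6] are special cases.

**THEOREM 2.2** (Liesen and Tichý).

*(1) If the value of (2.1) is positive, then (2.1) has exactly one minimizer.*

*(2) If $A$ is nonsingular and the value of (2.2) is positive, then (2.2) has exactly one minimizer.*

*Proof.* (1) Apply Theorem 2.1 with $f=z^{m+1}g$, $W=I$, and $k=m$. The matrix in (2.1) is $R(-h)$.

(2) By the Cayley–Hamilton theorem, $A^{-1}$ is a polynomial in $A$. Hence $h(A)A^{-m-1}=f(A)$ for some polynomial $f$. Apply Theorem 2.1 with this $f$, $W=A^{m+1}$, and $k=\ell$. The matrix in (2.2) is $R(-g)$. ∎

**REMARK 2.3.** The proof of Theorem 2.1 assumes only $u\ne0$, and not $D\neq0$. It therefore shows that the minimizing *polynomial* is unique, and not merely the minimizing matrix. A constant $u$, for which $r=0$, and the case $\sigma=0$ need no separate treatment.

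## 3. Singular matrices and Hilbert space operators

An example due to Ziętak [6, Remark 2.4] shows that part (2) of Theorem 2.2 can fail for singular $A$. A small example of the same kind is $A=\operatorname{diag}(0,1)$ with $\ell=m=0$ and $h=1$. Here $\|cA+I\|=\max\{1,|1+c|\}$ is minimal whenever $|1+c|\le1$. The next result shows that uniqueness can fail only if no increase of the degree lowers the minimum.

**THEOREM 3.1.** *Let $A,B,W\in\mathbb C^{n\times n}$, let $k\ge0$ be an integer, and let*

$$C\equiv\min_{p\in\mathcal P_k}\|B-p(A)W\|. \tag{3.1}$$

*If $\|B-f(A)W\|<C$ for some polynomial $f$ of arbitrary degree, then (3.1) has exactly one minimizer.*

*Proof.* Put $R(p)\equiv B-p(A)W$, suppose that there are two distinct minimizers, and define $p,u,D,s,r,\sigma,p_t$ as in the proof of Theorem 2.1. Inequality (2.4) is unchanged, while now $R(r)=s(A)D+R(f)$. Thus (2.5) acquires one more term:

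$$\|R(p_t)\|\le C\sqrt{(1-t)^2+t^2\sigma^2}+t\,\|R(f)\|,\qquad 0\le t\le1.$$

At $t=0$ the right-hand side has the value $C$ and the derivative $\|R(f)\|-C<0$. Hence $\|R(p_t)\|<C$ for small $t>0$, a contradiction. ∎

Take $B=h(A)$, $W=A^{m+1}$, and $k=\ell$. It follows that for any $A$, singular or not, (2.2) has a unique minimizer whenever some larger $\ell$ gives a smaller value.

Since (2.5) is uniform in $x$, we never need a vector at which an operator attains its norm. The argument therefore also works in infinite dimensions.

**THEOREM 3.2.** *Let $A$ be a bounded operator on a complex Hilbert space, and let $\|\cdot\|$ be the operator norm. If the value of (2.1) is positive, then (2.1) has exactly one minimizer. If $A$ has a bounded inverse and the value of (2.2) is positive, then (2.2) has exactly one minimizer.*

*Proof.* The minima are attained, because the approximating subspaces are still finite dimensional. For (2.1), the proofs in Section 2 apply word for word.

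For (2.2) we must avoid the Cayley–Hamilton theorem. Put $R(p)\equiv h(A)-p(A)A^{m+1}$ for $p\in\mathcal P_\ell$, and suppose that $p\pm u$, with $u\neq0$, both minimize its norm. Then (2.4) holds with $D\equiv u(A)A^{m+1}$ and with $C>0$ the value of (2.2). Write $u=z^dv$ with $v(0)\neq0$. Since $v$ and $z^{m+1}$ are coprime, there are polynomials $s$ and $r$ with

$$h=sv+z^{m+1}r.$$

After reducing $r$ modulo $v$ and adjusting $s$, we have $r\in\mathcal P_\ell$. Then $R(r)=s(A)v(A)=SD$, where $S\equiv s(A)A^{-m-1-d}$ is bounded. So (2.5) holds for $p_t\equiv(1-t)p+tr$ and $\sigma\equiv\|S\|$, and the choice $t=1/(1+\sigma^2)$ gives the same contradiction as before. ∎

## 4. Matrix norms and the parallelogram law

We close with some comments on the role of the norm. Polynomial division alone cannot give uniqueness. For $A=\operatorname{diag}(0,1)$, the trace norm of $A-cI$ is $|c|+|1-c|$, and this takes its minimum value $1$ at every $c\in[0,1]$.

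In [6], the 2-norm enters through a singular value decomposition of the averaged residual, which is $R(p)$ in our notation. The proof there shows that $D$ annihilates the maximal right singular vectors and that $D^*$ annihilates the maximal left ones. It then verifies that the right singular vectors persist for $R(p_t)$, and distinguishes two cases according to whether they remain maximal. Finally, it controls their orthogonal complement by means of the gap below the largest singular value. For (2.2) the argument is run a second time, with a new polynomial construction based on the substitution $z\mapsto 1/z$.

Inequality (2.4) makes these steps unnecessary. It contains the fact that $Dx=0$ when $\|R(p)x\|=C$, but it also bounds $\|Dx\|$ at every other unit vector. The space therefore need not be split, and one estimate with an explicit $t$ finishes the proof. The factor $W$ passes through that estimate untouched, which is why the same proof covers both problems.
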